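# A Short Proof of the MILP Formulation for Integrated Link Scheduling and Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Behzad, Rubin, and Chakravarty showed that a single mixed integer linear program (MILP), with a large enough big-M constant and a small enough weight on power, yields a shortest schedule under SINR constraints together with strongly Pareto optimal powers. We give a short, self-contained proof of this theorem. It has two steps. The componentwise minimum of two feasible power vectors is feasible, which settles the powers. A shorter schedule would cost less than one transmission in the last occupied slot, which settles the length. No eigenvalues, matrix inverses, or power iterations are used. For $m$ links, each of which can operate alone, the proof covers the original slot costs whenever the weight $\varepsilon>0$ on power satisfies $\varepsilon P_{\max}<1$. It also covers the smaller costs $(2m)^{t-1}$ under the same condition.**

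***Index Terms*—Ad hoc wireless networks, link scheduling, power control, mixed integer linear programming, least elements.**

## I. INTRODUCTION

Wireless links can share a time slot only if every receiver keeps an adequate signal-to-interference and noise ratio (SINR). Since this depends on the transmit powers, it is natural to choose the schedule and the powers together.

ElBatt and Ephremides [4] approached the joint problem heuristically. Behzad, Rubin, and Chakravarty [1] gave an exact MILP formulation (see also [2]), and Das *et al.* [3] developed related MILP models. The main theorem of [1], Theorem 5 there, states that every optimum of the MILP is a shortest frame in which each slot uses the componentwise least feasible power vector. Its proof passes through two lemmas and two intermediate theorems, and it relies on the Perron–Frobenius theorem for the existence of the least vector. The details of one intermediate theorem are omitted in [1].

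Two well-known results can replace Perron–Frobenius theory here. Yates [5] obtains the least vector as the limit of a monotone iteration. Feiten and Mathar [6] obtain it by matrix inversion, using a spectral radius criterion of Imhof and Mathar. In each case one first solves the SINR constraints as equations and then compares the solution with the other feasible vectors. That solution must still be identified with the MILP optimum.

In this paper, we show that the equations need not be solved at all. The MILP already supplies a vector of least total power, and one inequality shows that this vector is least in every component. The same argument shows that unscheduled links are silent. A second inequality gives the frame length. Together they prove Theorems 3–5 and Corollary 5.1 of [1] from the definitions.

Both underlying ideas have earlier sources. Closure under componentwise minima is a classical device in the theory of polyhedra with a least element; see Cottle and Veinott [7]. The comparison of slot costs is the idea of [1], shortened here by counting each link once. Our contribution is the reduction of the whole theorem to these two steps, with explicit constants.

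Section II fixes the model, and Section III contains the formulation and the proof. Section IV shows by example that the weight on power must be restricted, and Section V concludes. For completeness, the Appendix reproves the NP-completeness result of [1].

## II. SYSTEM MODEL

Let $L$ be a set of $m\ge1$ directed links, each joining two distinct nodes. We write $g_{k\ell}$ for the gain from the transmitter of link $k$ to the receiver of link $\ell$, and $g_\ell=g_{\ell\ell}$. The noise at the receiver of $\ell$ is $\eta_\ell$, the SINR threshold is $\gamma$, and powers lie in $[0,P_{\max}]$. All these quantities are finite and nonnegative, and the gains need not be symmetric. As in [1], every link can operate alone, that is, $g_\ell P_{\max}\ge\gamma\eta_\ell$.

Vectors are indexed by $L$ and compared componentwise. Under a vector $p$ of powers, link $\ell$ is successful if $g_\ell p_\ell\ge I_\ell(p)$, where

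$$I_\ell(p)=\gamma\Big(\eta_\ell+\sum_{k\ne\ell}g_{k\ell}\,p_k\Big).\tag{1}$$

The only property of $I_\ell$ that our two steps use is monotonicity:

$$p\ge q\quad\Longrightarrow\quad I_\ell(p)\ge I_\ell(q).\tag{2}$$

For $S\subseteq L$, put

$$F(S)=\{p\in[0,P_{\max}]^L:\ g_\ell p_\ell\ge I_\ell(p)\text{ for all }\ell\in S\}.\tag{3}$$

*Definition 1.* A *transmission scenario* is a set $S$ of links, no two of which share a node. A *feasible power vector* for $S$ is a vector of $F(S)$ that vanishes outside $S$.

*Definition 2.* A feasible power vector $p$ for $S$ is *strongly Pareto optimal* if $p\le q$ for every feasible power vector $q$ for $S$.

A *frame* of length $T$ is a sequence of transmission scenarios $S_1,\dots,S_T$ with union $L$, each equipped with a feasible power vector. The *integrated link scheduling and power control problem* (ILSP) asks for a shortest frame among those whose power vectors are all strongly Pareto optimal.

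## III. LINEAR PROGRAMMING FORMULATION FOR THE ILSP PROBLEM

The MILP of [1] has $m$ slots. The variable $X^t_\ell$ indicates whether link $\ell$ uses slot $t$, and $P^t=(P^t_\ell)_{\ell\in L}$ is the vector of powers in that slot. The program is

$$\text{minimize}\quad Z(X,P)=\sum_{t=1}^m\sum_{\ell\in L}\big(c_tX^t_\ell+\varepsilon P^t_\ell\big)\tag{4}$$

subject to the following constraints, for all links $\ell$, nodes $v$, and slots $t$:¹

$$\sum_{s=1}^m X^s_\ell\ge1,\tag{5}$$

$$\sum_{k\text{ incident with }v}X^t_k\le1,\tag{6}$$

$$g_\ell P^t_\ell-I_\ell(P^t)\ge\Phi\,(X^t_\ell-1),\tag{7}$$

$$0\le P^t_\ell\le P_{\max},\qquad X^t_\ell\in\{0,1\}.\tag{8}$$

We assume that the constants satisfy

$$\varepsilon>0,\qquad \Phi\ge\max_{\ell\in L} I_\ell(P_{\max},\dots,P_{\max}),\tag{9}$$

$$c_1>0,\qquad c_{t+1}>m\,(c_t+\varepsilon P_{\max})\quad(1\le t<m).\tag{10}$$

These conditions include the setting of [1], where $\Phi$ is sufficiently large, $\varepsilon$ is sufficiently small, $c_1=1$, and $c_{t+1}=(t+1)m\,c_t$. Indeed, those costs satisfy $c_t\ge1$ and $c_{t+1}\ge2mc_t$, so (10) holds whenever $\varepsilon P_{\max}<1$. The range suggested in [1] is $\varepsilon P_{\max}<1/m^2$. The same check applies to $c_t=(2m)^{t-1}$.

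**Lemma 1.** *Let $S\subseteq L$, and let $p$ minimize $\sum_\ell p_\ell$ over $F(S)$. Then $p\le q$ for every $q\in F(S)$, and $p$ vanishes outside $S$.*

*Proof.* Let $q\in F(S)$, and let $r$ be the componentwise minimum of $p$ and $q$. Given $\ell\in S$, choose $u\in\{p,q\}$ with $u_\ell=r_\ell$. Since $u\ge r$,

$$g_\ell r_\ell=g_\ell u_\ell\ge I_\ell(u)\ge I_\ell(r).\tag{11}$$

Thus $r\in F(S)$. As $r\le p$ and $p$ has the least sum, $p=r\le q$. For the second claim, take $q$ to be $p$ with its entries outside $S$ set to zero; this vector lies in $F(S)$ by (2). ■

**Theorem 2.** *Under (9) and (10), the MILP has an optimum. Let $(X,P)$ be any optimum, let $S_t=\{\ell:X^t_\ell=1\}$, and let $T=\max\{t:S_t\ne\emptyset\}$. Then the scenarios $S_1,\dots,S_T$ with the power vectors $P^1,\dots,P^T$ form an optimum solution of the ILSP problem. In particular, every $P^t$ is strongly Pareto optimal for $S_t$, and the minimum frame length is $T$.*

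*Proof.* By (8) and (9), constraint (7) is automatic when $X^t_\ell=0$. The constraints therefore say exactly that the sets $S_t$ are transmission scenarios covering $L$ and that $P^t\in F(S_t)$ for each $t$. So every frame of length at most $m$, padded with empty slots at zero power, is feasible for the MILP. One link per slot gives such a frame, and the feasible set is compact, so an optimum exists.

*Powers.* With all other variables fixed, $P^t$ may range over $F(S_t)$, and it contributes $\varepsilon\sum_\ell P^t_\ell$ to $Z$. Hence it minimizes this sum over $F(S_t)$. By Lemma 1, it is a strongly Pareto optimal power vector for $S_t$.

*Length.* Suppose that some frame has length less than $T$. Keep each link in one of its slots and silence it in the others. By (2), the result is still a frame. It has exactly $m$ transmissions, all in slots up to $T-1$. Since the costs $c_t$ are positive and increasing, its objective value is at most

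$$m\,(c_{T-1}+\varepsilon P_{\max})<c_T\le Z(X,P),\tag{12}$$

where the last inequality holds because $S_T\neq\emptyset$. This contradicts optimality. ■

Lemma 1 also shows that the decision version of the problem lies in NP, which is half of the following result of [1]. It is not needed for Theorem 2, and its proof is in the Appendix.

**Theorem 3.** *For rational data with an arbitrary nonnegative gain matrix, it is NP-complete to decide whether there is a frame of length at most a given integer $K$ with strongly Pareto optimal power vectors.*

¹ In [1], constraint (5) is printed with a quantifier over slots. The intended quantifier, which is the one used in the proofs there, is over links. If the transmitter of $k$ is the receiver of $\ell$, then $g_{k\ell}$ may be given any finite nonnegative value.

## IV. NUMERICAL EXAMPLE

Some upper bound on $\varepsilon$ is necessary. Take two node-disjoint links with $\gamma=P_{\max}=1$, noise $0.1$, direct gains $1$, and cross gains $0.9$. The slot costs of [1] are $c_1=1$ and $c_2=4$.

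Sharing a slot requires $p_1\ge0.1+0.9p_2$ and $p_2\ge0.1+0.9p_1$. Adding these gives $p_1+p_2\ge2$, so $(1,1)$ is the only feasible power vector. The frame of length one therefore costs $2+2\varepsilon$. Using separate slots, each at power $0.1$, costs $5+0.2\varepsilon$.

At $\varepsilon=2$ these costs are $6$ and $5.4$, so the MILP does not return a shortest frame. For the costs of [1], the sufficient condition $\varepsilon P_{\max}<1$ thus cannot be relaxed to $\varepsilon P_{\max}\le2$.

## V. CONCLUSIONS

Under conditions (9) and (10), which include the parameter choices of [1], the correctness of the MILP formulation reduces to inequalities (11) and (12). The first turns least total power into least power on every link. The second turns least cost into least frame length. Both steps use the interference model only through its monotonicity.

## APPENDIX

Coloring reductions are standard for wireless scheduling (see, e.g., [1], [8]), and no novelty is claimed for this one. We use two published facts: graph coloring is NP-complete [9], and solvability of a rational system of linear inequalities is decidable in polynomial time [10].

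*Proof of Theorem 3.* The required frame exists if and only if $L$ can be partitioned into at most $K$ transmission scenarios $S$ with $F(S)\ne\emptyset$. In one direction, silence the repeated links and use (2). In the other, minimize total power over each compact set $F(S)$ and apply Lemma 1. Such a partition can be checked in polynomial time by [10], so the problem is in NP.

Given a graph, create one link for each vertex, on its own two nodes. Set $\gamma=P_{\max}=\eta_\ell=g_\ell=1$. For $k\ne\ell$, let $g_{k\ell}=1$ if $k$ and $\ell$ are adjacent, and $g_{k\ell}=0$ otherwise. Every $p\in F(S)$ satisfies

$$1\ge p_\ell\ge1+\sum_{k\text{ adjacent to }\ell}p_k\qquad(\ell\in S).$$

So each link of $S$ has power $1$, and $S$ is an independent set. Conversely, the indicator vector of an independent set $S$ lies in $F(S)$. The required partition therefore exists exactly when the graph is $K$-colorable. ■

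## REFERENCES

[1] A. Behzad, I. Rubin, and P. Chakravarty, "Optimum Integrated Link Scheduling and Power Control for Ad Hoc Wireless Networks." All theorem numbers and proof comparisons above refer to this version.

[2] A. Behzad and I. Rubin, "Optimum Integrated Link Scheduling and Power Control for Multihop Wireless Networks," *IEEE Transactions on Vehicular Technology*, Vol. 56, No. 1, pp. 194–205, 2007.

[3] A. K. Das, R. J. Marks, P. Arabshahi, and A. Gray, "Power Controlled Minimum Frame Length Scheduling in TDMA Wireless Networks with Sectored Antennas," in *Proceedings of IEEE INFOCOM*, 2005.

[4] T. ElBatt and A. Ephremides, "Joint Scheduling and Power Control for Wireless Ad Hoc Networks," in *Proceedings of IEEE INFOCOM*, 2002.

[5] R. D. Yates, "A Framework for Uplink Power Control in Cellular Radio Systems," *IEEE Journal on Selected Areas in Communications*, Vol. 13, No. 7, 1995.

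[6] A. Feiten and R. Mathar, "Optimal Power Control for Multiuser CDMA Channels," arXiv:cs/0509043, 2005, Propositions 2 and 3.

[7] R. W. Cottle and A. F. Veinott, Jr., "Polyhedral Sets Having a Least Element," *Mathematical Programming*, Vol. 3, pp. 238–249, 1972.

[8] P. Björklund, P. Värbrand, and D. Yuan, "Resource Optimization of Spatial TDMA in Ad Hoc Radio Networks: A Column Generation Approach," in *Proceedings of IEEE INFOCOM*, 2003.

[9] R. M. Karp, "Reducibility among Combinatorial Problems," in *Complexity of Computer Computations*, Plenum, pp. 85–103, 1972.

[10] L. G. Khachiyan, "A Polynomial Algorithm in Linear Programming," *Soviet Mathematics Doklady*, Vol. 20, pp. 191–194, 1979.
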